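\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\aF}{a_{\mathrm{FGM}}}
\newcommand{\sF}{s_{\mathrm{FGM}}}
\newcommand{\sS}{s_{\mathrm{SMOOTH}}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A One-Inequality Proof of the Equilibrium between\\ Additive Adversarial Attacks and Defenses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack and a defense that are in equilibrium each certify that the other cannot be improved. Pal and Vidal found such a pair for locally linear binary classifiers: the Fast Gradient Method and a Randomized Smoothing defense adapted to the classifier. Their proof determines the geometry of certain robust sets and then solves a separate best-response problem for each player. In this paper, we obtain the full theorem by taking the expectation of one pointwise inequality, which is an instance of Cauchy--Schwarz. The shape of the robust sets is never used. We then examine when the optimal defense exists, a point that the original statement takes for granted.
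\end{abstract}

\section{Introduction}
A small vector added to an input can change the prediction of a neural network. The Fast Gradient Method (FGM) \cite{Goodfellow} is an \emph{attack} that computes such a vector from a single gradient, and Randomized Smoothing \cite{Cohen} is a \emph{defense} that adds a random vector of its own. Pal and Vidal \cite{PalVidal} placed the two in a zero-sum game played on the local linearization of a binary classifier. Their main theorem says that FGM and a suitable smoothing distribution form a Nash Equilibrium. Its proof has three lemmas, which rest on distances to hyperplanes, a rotation of the attack vector, and one integral computation for each player. Is the geometry needed? Do the two players need separate arguments?

In this work, we show that the answer to both questions is no. The attacker wants to minimize a linear function over a ball, and the defender can only add a constant to that function. Adding a constant does not move the minimizer, and both equilibrium conditions follow by averaging this fact. The fact itself is well known, and a form of it appears in \cite{PalVidal}. Our point is that it can replace all three lemmas.

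We make the following contributions:
\begin{enumerate}[leftmargin=*]
\item We prove Theorem~1 of \cite{PalVidal}, for all randomized deviations of either player, with one application of Cauchy--Schwarz and one expectation. The proof covers arbitrary data distributions, vanishing gradients, and perturbed points that land on the decision boundary.
\item As a supplement, we show that the optimal defense exists under natural conditions, and that without them the game may have no equilibrium.
\end{enumerate}

Section~\ref{sec:setup} recalls the game. Section~\ref{sec:main} states the inequality and the theorem, whose entire proof is the two paragraphs in Appendices~\ref{app:lemma} and~\ref{app:theorem}. Section~\ref{sec:existence} treats existence, and Section~\ref{sec:conclusion} compares the argument with earlier work.

\section{The Game between Additive Attacks and Defenses}\label{sec:setup}
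We use the game of \cite{PalVidal}. A data point $X$ is drawn from a distribution $p_X$ on $\X\subset\R^m$. A real-valued classifier $f$ gives each $x\in\X$ a label $y(x)=\sgn f(x)\in\{-1,+1\}$, and its linearization at $x$ is $f_L(x')=f(x)+\nabla f(x)^\top(x'-x)$. We take $f$ and $\nabla f$ to be Borel measurable.

An attacker $A$ and a defender $D$ choose perturbations $w$ and $v$, respectively, from the ball $V=\{v\in\R^m:\|v\|_2\le\epsilon\}$. Their scores at $x$ are
\begin{equation}\label{eq:score}
u_A(x,w,v)=-u_D(x,w,v)=
\begin{cases}
+1 & \text{if } \sgn f_L(x+w+v)\ne y(x),\\
-1 & \text{otherwise.}
\end{cases}
\end{equation}
A deterministic attack is a function $a\colon\X\to V$, whereas a deterministic defense is a single vector $v\in V$, used at every $x$. Randomized strategies $s_A$ and $s_D$ are probability distributions over these choices. With $x$, $a$ and $v$ drawn independently, the utilities are
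\begin{equation}\label{eq:utility}
\bar u_A(s_A,s_D)=-\bar u_D(s_A,s_D)=\E_{x\sim p_X,\,a\sim s_A,\,v\sim s_D}u_A(x,a(x),v).
\end{equation}
We allow every Borel distribution $s_D$ on $V$, and every $s_A$ for which these expectations are defined.

It is convenient to write $c(x)=y(x)\nabla f(x)$ and to read the score from the \emph{margin}
\begin{equation}\label{eq:margin}
y(x)f_L(x+w+v)=|f(x)|+c(x)^\top v+c(x)^\top w.
\end{equation}
The attacker wins if the margin is negative and loses if it is positive. At a \emph{tie}, where the margin is zero, the winner depends only on $y(x)$ and on the convention for $\sgn(0)$. Thus, \emph{for fixed $x$, the score $u_A$ is a non-increasing function of the margin}.\footnote{Any convention $\sgn(0)\in\{-1,0,+1\}$ is allowed. With $\sgn(0)=0$, having labels in $\{-1,+1\}$ means that $f$ is nonzero at the data points. We also allow the rule that gives every tie to $D$, which is implicit in \cite[Lemma~1]{PalVidal}. The monotonicity holds under all four rules, so one proof covers them all.}

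\section{The Optimal Attack and Defense from One Inequality}\label{sec:main}
In this section, we state a pointwise inequality in Lemma~\ref{lem:pointwise} and obtain the equilibrium from it in Theorem~\ref{thm:main}. We first recall the two strategies, beginning with the sets that define the defense.

\begin{definition}[\bf Robust set \cite{PalVidal}]\label{def:robust}
For $x\in\X$, let $R(x)=\{v\in V: u_A(x,w,v)=-1\text{ for all }w\in V\}$ be the set of defenses that defeat every attack at $x$.
\end{definition}

Let $\phi(v)=\Pr[v\in R(X)]$, and let $V^*$ be the set of maximizers of $\phi$ on $V$. The Randomized Smoothing defense $\sS$ of \cite{PalVidal} draws $v$ uniformly from $V^*$. We will allow any distribution on $V^*$, so the meaning of ``uniformly'' on a set of zero volume is immaterial. The FGM strategy $\sF$ always plays
\begin{equation}\label{eq:fgm}
\aF(x)=-\epsilon\,\frac{c(x)}{\|c(x)\|_2}\in V,
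\end{equation}
which we take to be $0$ when $c(x)=0$.

\begin{lemma}[\bf FGM is pointwise optimal]\label{lem:pointwise}
For all $x\in\X$ and $w,v\in V$,
\begin{equation}\label{eq:pointwise}
u_A(x,w,v)\;\le\;u_A(x,\aF(x),v)\;=\;1-2\cdot\mathbf{1}[v\in R(x)].
\end{equation}
\end{lemma}

The reason is that FGM minimizes the last term of \eqref{eq:margin}, whatever $v$ may be. After taking expectations, the inequality in \eqref{eq:pointwise} says that the attacker cannot improve on FGM, and the equality says that a defender facing FGM should maximize $\phi$. These are the two halves of the theorem of Pal and Vidal.

\begin{theorem}[\bf FGM and Randomized Smoothing are in equilibrium]\label{thm:main}
Let $s^*$ be $\sS$, or any other distribution on $V^*$. For all randomized strategies $s_A$ and $s_D$,
\[
\bar u_A(\sF,s^*)\ge\bar u_A(s_A,s^*)
\qquad\text{and}\qquad
\bar u_D(\sF,s^*)\ge\bar u_D(\sF,s_D).
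\]
\end{theorem}

\myparagraph{Implications} The same proof gives three further conclusions.
\begin{enumerate}[leftmargin=*]
\item \emph{Dominance and value:} By \eqref{eq:averaged} in Appendix~\ref{app:theorem}, FGM is a best response to every defense, and the attacker's equilibrium utility is $1-2\max\phi$. So we keep the full conclusions of Lemmas~2 and~3 of \cite{PalVidal}. Taking $s^*$ to be a point mass gives the deterministic equilibrium noted there.

\item \emph{Geometry as a by-product:} The margin under FGM is
\begin{equation}\label{eq:G}
G(x,v)=|f(x)|+c(x)^\top v-\epsilon\|c(x)\|_2.
\end{equation}
When ties go to $D$, the equality in \eqref{eq:pointwise} reads $R(x)=\{v\in V:G(x,v)\ge0\}$. This is Lemma~1 of \cite{PalVidal}.

\item \emph{Other budgets:} The proof uses only that $\aF(x)$ is a measurable minimizer of $c(x)^\top w$ over the allowed attacks $w$. It therefore applies to any budget set with such a minimizer, and the two players may have different budget sets. For an $\ell_\infty$ ball, the equilibrium attack is $-\epsilon\sgn c(x)$, taken coordinatewise, which is the Fast Gradient Sign Method.
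\end{enumerate}

The definition of $\sS$ presupposes that $V^*$ is nonempty. The next section examines this presupposition, and is not used in the proof of Theorem~\ref{thm:main}.

\section{Existence Properties: When is there an optimal defense?}\label{sec:existence}
Although $V$ is compact, $\phi$ may be discontinuous, so it need not have a maximizer. The only obstruction comes from ties won by the attacker.

\begin{proposition}[\bf Existence of the optimal defense]\label{prop:existence}
In every Nash Equilibrium, the defense is concentrated on $V^*$. The set $V^*$ is nonempty if either
\begin{enumerate}[label=(\alph*)]
\item ties go to $D$, or
\item $p_X$ has a Lebesgue density and $f$ is affine on a neighborhood of $p_X$-almost every point.
\end{enumerate}
\end{proposition}

Condition (b) holds for a ReLU network whenever the data have a density. To see that some condition is needed, let $m=1$, $\epsilon=1$, $f(x)=x$ and $\sgn(0)=0$, so that ties go to $A$. Let $X$ equal $1$ with probability $1/2$, and otherwise be uniform on $[-2,-1]$. Then $G(1,v)=v$, and $G(x,v)=|x|-1-v$ for $x<0$. Hence
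\[
\phi(v)=\Pr[G(X,v)>0]=
\begin{cases}
1/2 & \text{if } -1\le v\le0,\\
1-v/2 & \text{if } 0<v\le1.
\end{cases}
\]
The supremum is not attained. In this game $\sS$ is undefined, and by Proposition~\ref{prop:existence} there is no equilibrium at all.

\section{Conclusion, Related Work and Further Questions}\label{sec:conclusion}
We have derived the equilibrium between FGM and Randomized Smoothing by averaging one pointwise inequality, and have given conditions under which the defense exists.

The closest work is \cite{PalVidal}, to which the game, the robust sets, the defense and the theorem are due. Wu et al.\ \cite{Wu} summarize the result in their study of defensive perturbations, but the only earlier proof we know is the original one. It first describes $R(x)$ through distances to the linearized boundary (Appendix~A there). It then bounds the attacker's utility and shows that FGM attains the bound, by rotating a successful attack toward the normal of the boundary (Appendix~B). Finally, it computes the defender's utility by splitting a double integral (Appendix~C). That paper also contains the seed of our proof. Its Appendix~A ends with a short second derivation of $R(x)$ that minimizes the margin over the ball, and its main text remarks that membership in $R(x)$ can be tested against FGM alone. There, the minimization serves to describe $R(x)$, and the two best-response arguments come afterwards. We apply it directly to the score. This removes the description of $R(x)$, the rotation and the case analysis, and leaves a single expectation that serves both players.

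The exact optimality of a gradient step against a linear model goes back at least to Goodfellow et al.\ \cite{Goodfellow}. Bose et al.\ \cite[Proposition~2]{Bose} and Balcan et al.\ \cite[Lemma~1]{Balcan} use it, with the logistic and hinge losses respectively, to study equilibria for linear classifiers. Our use of monotonicity in the margin is the same idea. In their games the defender chooses the weights, so the best attack changes with the defense and an equilibrium requires further work. Here the defender changes only the intercept. The attack is therefore dominant, and Theorem~\ref{thm:main} is a case of the textbook principle that a dominant strategy and a best response to it form an equilibrium. Proposition~\ref{prop:existence} uses the standard semicontinuity argument for attaining a maximum. For the existence of equilibria when the defender chooses a general classifier, see Pinot et al.\ \cite{Pinot} and Meunier et al.\ \cite{Meunier}.

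Two directions lie beyond this argument. With curved boundaries, or with more than two classes, the best attack at a point can depend on the defender's vector, and Lemma~\ref{lem:pointwise} can fail. It would be useful to know in each setting how far FGM can be from a best response.

\section*{Broader Impact}
A shorter proof makes a robustness guarantee easier to check. It also shows the limits of this one: the guarantee concerns the linearized classifier and a defender whose perturbation does not depend on the input. It does not by itself certify the underlying nonlinear network.

\appendix

\section{Proof of Lemma~\ref{lem:pointwise}}\label{app:lemma}
\begin{proof}
By Cauchy--Schwarz, $c(x)^\top w\ge-\epsilon\|c(x)\|_2=c(x)^\top\aF(x)$ for every $w\in V$. So $\aF(x)$ minimizes the margin \eqref{eq:margin} over $w\in V$, and hence maximizes $u_A(x,w,v)$. Since scores are $\pm1$, this maximum is $-1$ exactly when every $w$ scores $-1$, which is the definition of $v\in R(x)$.
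\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\begin{proof}
Put $w=a(x)$ in \eqref{eq:pointwise} and take expectations. The middle term is a bounded Borel function of the independent variables $x$ and $v$, so we may integrate over $x$ first. For all $s_A$ and $s_D$, this gives
\begin{equation}\label{eq:averaged}
\bar u_A(s_A,s_D)\;\le\;\bar u_A(\sF,s_D)\;=\;1-2\E_{v\sim s_D}\phi(v).
\end{equation}
With $s_D=s^*$, the inequality is the first claim. The right side is smallest at $s_D=s^*$, because $s^*$ draws only maximizers of $\phi$. As $\bar u_D=-\bar u_A$, this is the second claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:existence}}\label{app:existence}
\begin{proof}
Let $(s_A,s_D)$ be an equilibrium, and let $\delta_z$ be the point mass at any $z\in V$. By \eqref{eq:averaged} and the two equilibrium conditions,
\[
1-2\E_{v\sim s_D}\phi(v)=\bar u_A(\sF,s_D)\le\bar u_A(s_A,s_D)\le\bar u_A(s_A,\delta_z)\le1-2\phi(z).
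\]
Thus $\E_{v\sim s_D}\phi(v)\ge\sup\phi$, which forces $s_D(V^*)=1$.

Next we check that, for each fixed $v$, the event that $G(X,v)=0$ and $A$ wins the tie has probability zero. This is immediate under (a). Under (b), almost every point lies in one of countably many open balls on which $f$ is affine. Fix such a ball, with gradient $g$, and a label $y$. If $g\ne0$, the ties in this ball with this label lie in the hyperplane $yf(x)=\epsilon\|g\|_2-yg^\top v$, which has probability zero. If $g=0$, then $f_L$ is constant and $A$ never wins.

By Lemma~\ref{lem:pointwise}, it follows that $\phi(v)=\Pr[G(X,v)\ge0]$ for every $v\in V$. By compactness, choose $v_k\to v^*$ in $V$ with $\phi(v_k)\to\sup\phi$. If $G(x,v^*)<0$, then $G(x,v_k)<0$ for all large $k$, since $G$ is continuous in $v$. Fatou's lemma now gives $1-\phi(v^*)\le\liminf_k\,(1-\phi(v_k))=1-\sup\phi$, so $v^*\in V^*$.
\end{proof}

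\end{document}
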